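# Generalized Linear Contextual Bandits at Every Horizon and Every Link Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized linear models are a standard choice for contextual bandits with bounded rewards. With $K$ arms, $d$ features and $T$ rounds, Li, Lu and Zhou (2017) obtained regret $\tilde O(\sqrt{dT})$ for smooth links, assuming independent, well-spread contexts and $T\gtrsim d^3$. We remove these assumptions and determine how the regret depends on the curvature of the link. If the curvature and the parameter norm are bounded, $\tilde O(\sqrt{dT})$ is attainable at every horizon and for every fixed context sequence. For a parameter of large norm the extra cost is at most $\tilde O(d^{3/2})$. Without smoothness the regret is $\tilde O(\min\{K^{1/4},\sqrt d\}\sqrt{dT})$. A lower bound shows that the joint dependence on dimension, arms, horizon, norm and curvature is optimal up to logarithms and a factor $d^{o(1)}$. The main tool is an online predictor for generalized linear models with a small sum of fourth powers of errors.

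## 1. Introduction

A service that selects an article for a visitor, or a clinic that selects a treatment for a patient, sees only the outcome of the option it selected. Contextual bandits model this situation. In each of $T$ rounds an agent receives $K$ vectors in $\mathbb R^d$, chooses one, and observes its reward. In the generalized linear model (GLM), the mean reward of a vector $x$ is $\mu(x'\theta^*)$, where the increasing link $\mu$ is known and $\theta^*$ is not.

For the identity link, the optimal regret is $\sqrt{dT}$ up to logarithms (Auer, 2002; Chu et al., 2011). Li, Lu and Zhou (2017, Theorem 3) reached this rate for GLMs under three conditions. The contexts are i.i.d. with a nonsingular second-moment matrix, the link has a bounded second derivative, and the horizon is at least of order $d^3$. Which of these conditions are needed, and what is the best regret when they fail?

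**Our Contributions.** Suppose for now that the slope of $\mu$ lies between two positive constants. Let $\|\theta^*\|\le B$ and $|\ddot\mu|\le M$, where $M=\infty$ is allowed. For every fixed sequence of contexts and every $T$, our algorithm has regret

$$
\tilde O\Big(\sqrt{dT}+\min\big\{\Gamma_0\sqrt{dT},\ \sqrt{\Gamma_0T}\,(dK)^{1/4}\big\}\Big),\qquad
\Gamma_0:=\min\Big\{\sqrt d,\ \frac{Md}{\sqrt T},\ MB\Big\}.
$$

This is Theorem 2. The table lists three special cases, with logarithms omitted.

| Regime | Earlier bounds | Theorem 2 |
|---|---|---|
| $M,B=O(1)$ | $\sqrt{dT}$ for $T\gtrsim d^3$ and well-spread i.i.d. contexts (Li et al., 2017); $\sqrt{dT}+d^{5/2}$ for the logistic link (Bae and Lee, 2026) | $\sqrt{dT}$ for all $T$ |
| $M=O(1)$, any $B$ | the same bound of Li et al. (2017) | $\sqrt{dT}+\min\{d^{3/2},\,d^{3/4}(KT)^{1/4}\}$ |
| $M=\infty$ | $\min\{\sqrt d,\sqrt K\}\sqrt{dT}$ (Filippi et al., 2010; Foster and Rakhlin, 2020) | $\min\{\sqrt d,K^{1/4}\}\sqrt{dT}$ |

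Theorem 3 is a lower bound that holds already for i.i.d. contexts with a known distribution. Together with two simple dimension-free bounds, the two theorems determine the minimax regret for all $d,K,T,M$ and $B\ge1$, up to logarithms and a factor $d^{o(1)}$. In particular, a known bi-Lipschitz link can force regret $d^{1-o(1)}\sqrt T$ with only $d^2$ arms. The results are statistical: our algorithm does not run in polynomial time.

**Related Work.** Jun et al. (2021) and Kim, Lee and Paik (2023) improve the dependence on the smallest slope of the link, and keep an eigenvalue condition on the contexts. The closest result is that of Bae and Lee (2026), who remove this condition for the logistic link at an additive cost of order $d^{5/2}$. Within the staged scheme of Auer (2002), they use some samples for a pilot estimate and the rest for a one-step correction. We keep that division of labor and replace the pilot.

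Jin (2026) proves a $\tilde O(K^{1/4}\sqrt{dT})$ bound for linear rewards and adaptive contexts by treating short sequences of "repairs" to an estimate as experts. We borrow this device, which is related to the mistake-sequence experts of Ben-David, Pál and Shalev-Shwartz (2009). We combine the experts by defensive forecasting (Vovk, Takemura and Shafer, 2005). Doing so at all scales at once gives the fourth-moment bound. Spending repairs only on the linearization bias gives the dependence on $M$. Our exploration rates are inversely proportional to gaps, as in Abe and Long (1999).

The lower bound draws on the amplification of misspecification by nearly orthogonal vectors (Du et al., 2020; Lattimore, Szepesvári and Weisz, 2020) and on moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999). The new step is to obtain this amplification in a correctly specified model with a known link.

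**Organization.** Section 2 fixes the model and Section 3 develops the prediction tools. Section 4 contains the algorithm and both regret bounds. Section 5 discusses consequences and open questions. Deferred proofs are in the supplement.

**Notations.** We write $x'$ for a transpose, $\|x\|_V=\sqrt{x'Vx}$, $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Standard basis vectors are $\mathbf e_j$. The letter $C$ stands for universal constants, and $\tilde O$ hides powers of logarithms of the problem parameters.

## 2. Problem Setting

Let $d,K,T\ge2$. The contexts $x_{t,a}\in\mathbb R^d$, for $t\in[T]$ and $a\in[K]$, satisfy $\|x_{t,a}\|\le1$. They are fixed before play and revealed round by round. The i.i.d. case is covered by conditioning on the contexts.

The reward vectors $(y_{t,a})_{a\in[K]}\in[0,1]^K$ are independent over rounds, with
$$\mathbb E\,y_{t,a}=\mu_{t,a}:=\mu(x_{t,a}'\theta^*),\qquad \|\theta^*\|\le B.$$
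The agent plays $a_t$ and sees only $y_{t,a_t}$. Its regret is $R_T=\sum_t(\max_a\mu_{t,a}-\mu_{t,a_t})$. It knows $\mu$, $T$, $B>0$ and the constants below.

**Assumption 1.** All difference quotients of $\mu$ on $[-B,B]$ lie in $[\kappa,L]$, where $\kappa>0$. We put $\rho=L/\kappa$.

**Assumption 2.** Either $M=\infty$, or $\mu$ has an $M$-Lipschitz derivative on $[-B,B]$.

Li et al. (2017) assume $\dot\mu\ge\kappa$ on $[-\|\theta^*\|-1,\|\theta^*\|+1]$, and their regret proof uses $0\le\mu\le1$. In that setting $B$ requires no extra knowledge. One can take the largest $B$ with $\dot\mu\ge\kappa$ on $[-B,B]$, and then $\|\theta^*\|\le B\le1/(2\kappa)$.

We extend $\mu$ affinely outside $[-B,B]$ so that both assumptions hold on $\mathbb R$. Replacing $\theta^*$ by $\kappa\theta^*$ and $\mu$ by $\mu(\cdot/\kappa)$ changes $(\kappa,L,M,B)$ to $(1,\rho,M/\kappa^2,\kappa B)$. **Section 3, the algorithm and all upper-bound proofs use this normalization $\kappa=1$.** In particular, $\mu^{-1}$ is $1$-Lipschitz there.

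## 3. Prediction in Generalized Linear Models

Let $Y=\mu(X'\theta^*)+\epsilon$ be an observation and let $p$ be a guess of $X'\theta^*$. If $M<\infty$, Taylor's theorem gives

$$
Z:=p+\frac{Y-\mu(p)}{\dot\mu(p)}=X'\theta^*+\frac{\epsilon}{\dot\mu(p)}+r,\qquad |r|\le\frac M2\,(p-X'\theta^*)^2. \tag{1}
$$

The bias of least squares on the responses $Z$ is governed by $\sum r^2$. We therefore want guesses whose errors have a small sum of *fourth* powers. Fix $\delta\in(0,1)$ and set
$$\ell=4\log(KT/\delta),\quad D=d\log(e+B^2T/d),\quad Q=D+\ell,\quad J=\lceil\log_2T\rceil .$$

**Protocol.** A predictor has a width parameter $\eta$ and a matrix $V$, initially $B^{-2}I$. In each round it is idle, or it takes one of two steps.

- *Fit.* It receives the played vector $X$, a guess $p$ and the reward $Y$. The matrix $V$ becomes $V_+=V+XX'$.
- *Query.* It is shown a set of arms, all with $\|x_{t,a}\|_{V^{-1}}\le\eta$, and makes a forecast for each. It may then receive the reward of one of them as *feedback*. We write $\pi_{t,a}$ for the conditional probability that it receives the reward of arm $a$.

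The choice of step, arms and guess may depend on the past, but is made before the current reward is drawn. Since $\det V_+=(1+\|X\|_{V^{-1}}^2)\det V$, bounding the final determinant through the trace gives

$$
\sum_{\rm fit}\|X\|_{V_+^{-1}}^2\le\sum_{\rm fit}\log\big(1+\|X\|_{V^{-1}}^2\big)\le D. \tag{2}
$$

**Trackers.** A *tracker* is an estimate $\theta$, started at $0$, of one of three kinds. Each kind has a matrix $H$ and a rule for fit steps.

- *Euclidean* (E). Here $H=I$, and fit steps are ignored.
- *Newton* (N). Here $H=\eta^2V$. Let $\bar\theta$ be the projection of $\theta$, in $\|\cdot\|_V$, onto the slab $\{\vartheta:0\le\mu(X'\vartheta)\le1\}$. Set $\theta_+=\bar\theta+V_+^{-1}X(Y-\mu(X'\bar\theta))$. This is a form of the online Newton step (Hazan, Agarwal and Kale, 2007).
- *Linearized* (L), for $M<\infty$. Here $H=\eta^2V$ and $\theta_+=V_+^{-1}(V\theta+XZ)$, with $Z$ from (1).

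Every queried vector satisfies $\|x_{t,a}\|_{H^{-1}}\le1$.

A tracker also has a tolerance $\tau>0$ and a finite list of *repairs* $(t,a,\sigma)\in[T]\times[K]\times\{\pm1\}$. When queried in round $t$, it first applies its repairs for that round in order, each by $\theta\leftarrow\theta+\sigma\tau H^{-1}x_{t,a}$. The number of lists of length at most $n$ is at most $(2KT+1)^n\le e^{n\ell}$.

For the analysis, put $G=V^{-1}\sum X\epsilon/\dot\mu(p)$ for kind L, with the sum over past fit steps. Put $G=0$ for the other kinds, and let $b=\theta-\theta^*-G$. The *ideal tracker* knows $b$ and writes its list online. While some queried arm has $|x_{t,a}'b|>\tau$, it repairs the first such arm with $\sigma=-\operatorname{sign}(x_{t,a}'b)$.

**Lemma 1.** *The ideal tracker makes fewer than $v^2/\tau^2$ repairs in total, where*
$$v^2=B^2\ \text{ (kind E)},\qquad v^2=\eta^2Q\ \text{ (kind N)},\qquad v^2=\eta^2\Big(1+\sum_{\rm fit}r^2\Big)\ \text{ (kind L)}.$$
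*This holds surely for kinds E and L, and with probability at least $1-e^{-\ell}$ for kind N.*

**Aggregation.** The agent does not know the ideal list, so it runs a finite pool of trackers. Their initial weights $W_i^0$ sum to one. Tracker $i$ has a half-width $w_i$. For each queried arm it announces the interval $I_{i,a}$ with endpoints $\mu(x_{t,a}'\theta_i\pm w_i)$, clipped to $[0,1]$.

Let $q_{i,a}(y)$ be the point of $I_{i,a}$ nearest to $y$, minus $y$. The forecast $\hat y_{t,a}$ is the smallest root in $[0,1]$ of
$$\sum_iW_i\,q_{i,a}(y)=0. \tag{3}$$
A root exists because the left side is continuous, nonnegative at $0$ and nonpositive at $1$. After feedback $Y$ on arm $a$, the weights become
$$W_i\leftarrow W_i\Big(1+\tfrac14\,q_{i,a}(\hat y_{t,a})\,(Y-\hat y_{t,a})\Big).$$

**Lemma 2.** *Fix a kind, a tolerance and a half-width, and let $I^\circ_{t,a}$ be the intervals of the corresponding ideal tracker. Outside an event of probability at most $e^{-\ell}$, the following holds. If $\mu_{t,a}\in I^\circ_{t,a}$ at all queries, and the ideal tracker with its final list is member $i$ of the pool, then*
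$$\sum_{{\rm queried}\ (t,a)}\pi_{t,a}\operatorname{dist}(\hat y_{t,a},I^\circ_{t,a})^2\le6\big(\log(1/W_i^0)+\ell\big).$$

The right side contains no term for the lengths of the intervals. This lets one forecast compete with all tolerances simultaneously.

**The pilot.** Let $v=\min\{B,\eta\sqrt Q\}$. Use kind E if $v=B$ and kind N otherwise. We allow $\eta=\infty$, in which case the kind is E and queries are unrestricted. For $j\in[J]$ put $\alpha_j=2^{-j}\min\{1,v\}$.

For each $j$, the pool contains all trackers with tolerance and half-width $\alpha_j$ and at most $v^2/\alpha_j^2$ repairs. These share weight $1/J$ equally. Let $\theta_\varnothing$ be the tracker with no repairs. When queried on one vector $X_t$, the *pilot* computes $\hat y_t$ from (3). It returns the point $p_t$ of $[X_t'\theta_\varnothing-v,\ X_t'\theta_\varnothing+v]$ nearest to $\mu^{-1}(\hat y_t)$.

**Theorem 1.** *Suppose each query consists of one arm and is followed by feedback with conditional probability at least $1/2$. With probability at least $1-(2J+1)e^{-\ell}$, every query satisfies $|p_t-X_t'\theta^*|\le1$, and*
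$$\sum_{\rm queries}(p_t-X_t'\theta^*)^4\le10^4\,\ell^2\min\{B^2,\ \eta^2Q\}.$$

The first branch has no dependence on the dimension. To read the second, suppose there are about $d/\eta^2$ queries. The errors then have fourth-power mean of order $\eta$, up to logarithms, whereas a confidence ellipsoid only bounds each error by about $\eta\sqrt d$. The theorem needs no smoothness of $\mu$. Its proof is in Supplement A.

## 4. Algorithms and Main Results

### 4.1 Algorithm SupRep-GLM

If $T\le D\ell$, then $R_T\le T\le\sqrt{DT\ell}$ for any strategy, and Theorem 2 below holds trivially. Assume $T>D\ell$. Define, for $0\le s\le S$,

$$
\begin{gathered}
S=\big\lceil\tfrac12\log_2(T/D)\big\rceil,\qquad \eta_s=2^{-s},\qquad v_s=\min\{B,\eta_s\sqrt Q\},\\
P=\min\{\sqrt Q,\ 100M\ell v_S\},\qquad \chi=\rho P\sqrt{D/(K\ell)},\qquad k=\lfloor\chi\rfloor,\\
\tau_s=\eta_s\Big(1+\frac{2^{S-s}P}{\sqrt{k+1}}\Big),\qquad w_s=\tau_s+\eta_s\sqrt\ell,\\
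\gamma_s=4\rho w_s,\qquad \beta_s=\min\Big\{1,\ \frac1{\gamma_s}\sqrt{\frac{Kk\ell}{T}}\Big\}.
\end{gathered}
$$

Note that $\gamma_0\ge1$ and $\gamma_{s-1}\le4\gamma_s$.

Stage $s\in[S]$ has two predictors. Both have width parameter $\eta_s$, and they share their fit samples and their matrix $V_s$.

- The pilot $\mathsf P_s$ is the one in Theorem 1.
- The *screener* $\mathsf F_s$ forecasts by (3). Its pool contains, with equal weights, all trackers with tolerance $\tau_s$, half-width $w_s$ and at most $k$ repairs. Their kind is N if $P=\sqrt Q$, and L otherwise.

There is also a pilot $\mathsf P_0$ with width parameter $\infty$.

> **Algorithm 1: SupRep-GLM**
>
> In round $t$, set $A_1=[K]$. For $s=1,\dots,S$:
>
> **(a)** If some $a\in A_s$ has $\|x_{t,a}\|_{V_s^{-1}}>\eta_s$, take the first such $a$ and query $\mathsf P_{s-1}$ on it to obtain $p$. Toss a fair coin, play $a$ and observe $Y$. On heads, give $(x_{t,a},p,Y)$ to stage $s$ as a fit sample. On tails, give $Y$ to $\mathsf P_{s-1}$ as feedback. End the round.
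>
> **(b)** Otherwise query $\mathsf F_s$ on $A_s$ to obtain $\hat y^{(s)}_{t,a}$. With probability $\beta_s$, play a uniform arm of $A_s$, give its reward to $\mathsf F_s$ as feedback, and end the round.
>
> **(c)** If the round has not ended, it *passes* stage $s$. Set $A_{s+1}=\{a\in A_s:\hat y^{(s)}_{t,a}\ge\max_{j\in A_s}\hat y^{(s)}_{t,j}-2\gamma_s\}$.
>
> If the round passes stage $S$, play the first arm of $A_{S+1}$.

The query in step (a) respects the protocol. For $s\ge2$ we have $A_s\subseteq A_{s-1}$, and step (a) was not triggered at stage $s-1$.

**Theorem 2.** *Under Assumptions 1 and 2, in the original units, let*
$$\Gamma=\min\Big\{\sqrt d,\ \frac{Md}{\kappa^2\sqrt T},\ \frac{MB}{\kappa}\Big\},\qquad \iota=\log\frac{(1+\kappa B)KT}{\delta}.$$
*For every $T$ and every fixed context sequence, SupRep-GLM satisfies, with probability at least $1-\delta$,*
$$
R_T\le C\rho\sqrt{dT\,\log\Big(e+\frac{\kappa^2B^2T}{d}\Big)\log\frac{KT}{\delta}}
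\;+\;C\iota^4\min\Big\{\rho\Gamma\sqrt{dT},\ \sqrt{\rho\Gamma T}\,(dK)^{1/4}\Big\}.
$$

In the setting of Li et al. (2017) we have $\kappa B\le1/2$, so $\Gamma\le M/(2\kappa^2)$. For a fixed link and fixed $\kappa$, their rate therefore holds at all horizons, without independence or an eigenvalue condition. Our first term is also smaller than their bound by $\sqrt{\log T}$, a saving known for linear rewards (Li, Wang and Zhou, 2019). The second term never exceeds $\tilde O(LMd^{3/2}/\kappa^3)$.

*Proof of Theorem 2.* Unlike in Auer's scheme, step (c) may discard the best arm. For a round that passes stage $s$, define the excess error
$$E_{t,s}=\max_{a\in A_s}\big(|\hat y^{(s)}_{t,a}-\mu_{t,a}|-\gamma_s\big)_+,$$
and set $E_{t,s}=0$ for all other rounds. We use two lemmas, proved in Supplement C.

**Lemma 3.** *With probability at least $1-\delta/2$, we have $\sum_tE_{t,s}\le6\sqrt{KTk\ell}$ for all $s\in[S]$.*

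**Lemma 4.** *Let $c_s=\min\{1,4\gamma_{s-1}\}$ for $s\in[S+1]$. A round that passes exactly $s-1$ stages has regret at most $c_s+2\sum_{j<s}E_{t,j}$.*

By Lemma 3, the excess errors contribute at most $12S\sqrt{KTk\ell}$. It remains to add up the charges $c_s$.

First consider rounds ending in step (a). By (2) and $\log(1+\eta_s^2)\ge\eta_s^2/2$, stage $s$ receives at most $2D4^s$ fit samples. For a fair bit $\xi$ and $c\in[0,1]$,
$$\mathbb E\,e^{c/4-c\xi}=e^{-c/4}\cosh(c/2)\le1 .$$
Apply Markov's inequality to the resulting product supermartingale. With probability at least $1-e^{-\ell}$, these rounds are charged at most $4\sum_{s\le S}2D4^sc_s+4\ell$.

Next consider rounds ending in step (b). Draw all exploration coins $\xi_{t,s}\sim{\rm Bernoulli}(\beta_s)$ in advance. Round $t$ is charged at most $\max_sc_s\xi_{t,s}\in[0,1]$, and these variables are independent over $t$. We have $e^u\le1+2u$ on $[0,1]$ and $c_s\le16\gamma_s$. So with probability at least $1-e^{-\ell}$, the total charge is at most
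$$2T\sum_{s\le S}c_s\beta_s+\ell\le32S\sqrt{KTk\ell}+\ell .$$

Rounds that pass all stages are charged at most $4T\gamma_S\le4D4^S\gamma_S$. Adding up, and using $D2^S\le2\sqrt{DT}$ and $\ell\le\sqrt{DT\ell}$, we get with probability at least $1-\delta$

$$
\begin{aligned}
R_T&\le C\sum_{s=1}^SD4^s\gamma_s+CS\sqrt{KTk\ell}+C\ell\\
&\le C\rho\sqrt{DT\ell}+CS\,\frac{\rho P\sqrt{DT}}{\sqrt{k+1}}+CS\sqrt{KTk\ell}\\
&=C\rho\sqrt{DT\ell}+CS\sqrt{KT\ell}\,\Big(\frac{\chi}{\sqrt{k+1}}+\sqrt k\Big).
\end{aligned}
$$

Since $k=\lfloor\chi\rfloor$, both terms in the last bracket are at most $\min\{\chi,\sqrt\chi\}$. Hence
$$R_T\le C\rho\sqrt{DT\ell}+CS\min\big\{\rho P\sqrt{DT},\ \sqrt{\rho PT}\,(DK\ell)^{1/4}\big\}.$$
Finally, $S,\ell\le C\iota$, $\ D\le Q\le Cd\iota$ and $\eta_S\sqrt Q\le Q/\sqrt T$. These give $P\le C\iota^2\Gamma$. Undoing the normalization proves the theorem. ∎

### 4.2 A matching lower bound

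With $\Gamma_0$ as in the introduction, define
$$
\Phi=\min\Big\{T,\ \ \sqrt B\,K^{1/4}T^{3/4},\ \ \sqrt{dT}+\min\big\{\Gamma_0\sqrt{dT},\ \sqrt{\Gamma_0T}\,(dK)^{1/4}\big\}\Big\}
$$
and $\zeta=\sqrt{\log(8d)\log\log(8d)}$. Note that $e^{C\zeta}=d^{o(1)}$.

**Theorem 3.** *Let $d,K,T\ge2$, $B\ge1$ and $M\in[0,\infty]$. There are an infinitely differentiable link with $1/2\le\dot\mu\le2$ and $|\ddot\mu|\le M$, and a context distribution $\nu$, with the following property. For every algorithm, even one that knows $\mu$ and $\nu$, there is $\theta^*$ with $\|\theta^*\|\le B$ such that, under i.i.d. contexts from $\nu$ and Bernoulli rewards,*
$$\mathbb E R_T\ge e^{-C\zeta}\,\Phi .$$

The proof is in Supplement B. Its idea is as follows. When there are many more arms than dimensions, a linear model cannot raise the mean of one arm without slightly changing the others, and these changes reveal the good arm. We give the link a small periodic ripple and use nuisance coordinates of $\theta^*$ to set its phase at each arm. The ripple then cancels the revealing changes exactly, while the phases are too fine to be detected in $T$ rounds.

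The middle term of $\Phi$ matters only in very high dimension. A lower bound of order $K^{1/4}T^{3/4}$ for linear rewards goes back to Abe and Long (1999). The term is attained by the repair argument in the Euclidean norm, which we record for completeness.

**Proposition 1.** *Under Assumption 1, some algorithm has $\mathbb ER_T\le C\sqrt{LB}\,(K\log(KT))^{1/4}T^{3/4}$.*

*Proof.* Normalize $\kappa=1$. Query all arms in all rounds, and take as experts the greedy choices of the kind-E trackers with at most $B^2/\tau^2$ repairs. The ideal tracker is deterministic, is among them by Lemma 1, and loses at most $2\rho\tau$ per round.

For $N$ experts and rewards in $[0,1]$, the expected total reward of EXP4 is within $\sqrt{2KT\log N}$ of that of each expert (Bubeck and Cesa-Bianchi, 2012, Theorem 4.2). Thus $\mathbb ER_T\le2\rho\tau T+(B/\tau)\sqrt{2KT\log(2KT+1)}$. Optimize over $\tau$ and undo the normalization. ∎

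Let $\mathfrak R=\sup_\mu\inf_{\rm algorithm}\sup_{\rm instance}\mathbb ER_T$. The first supremum is over links satisfying Assumptions 1 and 2 with $\kappa=1/2$ and $L=2$. Theorem 2 with $\delta=1/T$, Theorem 3, Proposition 1 and the bound $R_T\le T$ give the following.

**Corollary 1.** *For all $d,K,T\ge2$, $B\ge1$ and $M\in[0,\infty]$,*
$$e^{-C\zeta}\,\Phi\ \le\ \mathfrak R\ \le\ C\log^4(BKT)\,\Phi .$$
*This holds both for i.i.d. contexts and for arbitrary fixed context sequences.*

## 5. Discussions

Of the three conditions in Li et al. (2017), the one on the contexts can be dropped. The conditions on smoothness and horizon trade off against each other through the single quantity $\Gamma_0$.

### 5.1 When is the linear rate attainable?

For constant $\kappa$ and $L$, Theorem 2 gives $\tilde O(\sqrt{dT})$ whenever $\Gamma_0\le\max\{1,\sqrt{d/K}\}$. Two cases show what happens otherwise.

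Take $M=1$, $B=\sqrt d$ and $T\ge d$. Then $\Phi$ is of order
$$\min\big\{T,\ \sqrt{dT}+\min\{d^{3/2},d^{3/4}(KT)^{1/4}\}\big\}.$$
The linear rate holds from $T\approx d\min\{d,K\}$ onward, and this threshold cannot be lowered by a power of $d$. For example, at $K=d^2$ and $T=d^{3/2}$ the minimax regret is $T^{1-o(1)}$, while the identity link allows $\tilde O(T^{5/6})$.

Now take $M=\infty$, $B=1$ and $T\ge d^2$. Then $\Phi$ is of order $\min\{K^{1/4},\sqrt d\}\sqrt{dT}$. With $K=d^2$ arms, the regret $d^{1-o(1)}\sqrt T$ is essentially the infinite-arm rate. It exceeds the $\tilde O(d^{3/4}\sqrt T)$ bound of Jin (2026) for linear rewards with fully adaptive contexts.

### 5.2 Open Questions

**Running time.** Our pools are exponentially large, whereas the algorithms of Li et al. (2017) and Bae and Lee (2026) run in polynomial time. We do not know whether Theorem 1 has an efficient counterpart.

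**The remaining factors.** It would be desirable to replace $e^{C\zeta}$ by a power of $\log d$. The lower bound also keeps $L/\kappa$ constant, so we make no optimality claim in that ratio.

**Particular links.** The link in Theorem 3 depends on the problem parameters. A specific link may allow more. For the logistic link, both Jun et al. (2021) and Bae and Lee (2026) have terms with a better dependence on $\kappa$ than ours.

---

# Supplementary Material

## A. Proof of Theorem 1

Apply Lemma 1 with the tolerances $v,\alpha_1,\dots,\alpha_J$, and Lemma 2 with $\alpha_1,\dots,\alpha_J$. All conclusions hold together with probability at least $1-(2J+1)e^{-\ell}$, and we work on that event. Write $z_t=X_t'\theta^*$ and $u_t=|p_t-z_t|$.

**Step 1: A uniform bound.** The ideal tracker with tolerance $v$ makes fewer than one repair, so it equals $\theta_\varnothing$. The interval onto which the pilot projects therefore contains $z_t$. This gives
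$$u_t\le2v,\qquad u_t\le|\mu^{-1}(\hat y_t)-z_t|\le|\hat y_t-\mu(z_t)|\le1.$$
In particular, $u_t\le4\alpha_1$.

**Step 2: One scale.** Fix $j$. The ideal tracker with tolerance $\alpha_j$ belongs to the pool, and its intervals $I_t^\circ$ contain the true means. Since $v\ge\alpha_j$, its initial weight satisfies
$$\log(1/W^0)\le\log J+\ell v^2/\alpha_j^2\le2\ell v^2/\alpha_j^2 .$$
Put $d_t=\operatorname{dist}(\hat y_t,I_t^\circ)$. Lemma 2 with $\pi_{t,a}\ge1/2$ gives $\sum_td_t^2\le36\,\ell v^2/\alpha_j^2$.

The point of $I_t^\circ$ nearest to $\hat y_t$ equals $\mu(z)$ for some $z$ with $|z-z_t|\le2\alpha_j$. Since $\mu^{-1}$ is $1$-Lipschitz, $u_t\le d_t+2\alpha_j$. If $4\alpha_j<u_t\le8\alpha_j$, it follows that $u_t\le2d_t$, and so $u_t^4\le256\,\alpha_j^2d_t^2$. Such queries contribute at most $9216\,\ell v^2$ in total.

**Step 3: All scales.** By Step 1, the only queries not covered in Step 2 have $u_t\le4\alpha_J$. They contribute at most $256\,T\alpha_J^4\le256v^2$. Sum over $j$ and use $J\le\ell$. ∎

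## B. Proof of Theorem 3

Symbols introduced in this section are local to it. Our instances have $K_0\le K$ distinct arms. Any remaining arms are copies of the first, and playing a copy counts as playing that arm.

We use the following version of the hidden-arm bound of Auer, Cesa-Bianchi, Freund and Schapire (2002). It is proved in Supplement C.

**Lemma 5.** *Let contexts be i.i.d. uniform on a finite set divided into $k$ groups of equal size, and let $g(j)$ be the group of context $j$. Let $b_1,\dots,b_k$ be independent and uniform on $[K_0]$, with $K_0\ge2$. In context $j$, let arm $a$ have a Bernoulli reward of mean $\beta_{j,a}+\Delta\mathbf 1\{a=b_{g(j)}\}$, where the $\beta_{j,a}\in[3/8,5/8]$ are fixed. If*
$$0<\Delta\le\tfrac1{10}\min\{1,\sqrt{kK_0/T}\},$$
*then every algorithm misses the hidden arm $b_{g(j)}$ in at least $T/4$ rounds in expectation.*

Set
$$
\begin{aligned}
\Delta_1&=\min\big\{1,\ \sqrt B(K/T)^{1/4},\ \sqrt{d/T}\big\},\\
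\Delta_2&=\min\big\{1,\ \sqrt B(K/T)^{1/4},\ \Gamma_0\sqrt{d/T},\ \sqrt{\Gamma_0/T}\,(dK)^{1/4}\big\},
\end{aligned}
$$
so that $\Phi\le T(\Delta_1+\Delta_2)$. Let $\Lambda=e^{C_1\zeta}$, where $C_1$ is a sufficiently large universal constant. Since $\zeta\ge1$, we may assume $\Lambda\ge15$.

**Step 1: The linear instance.** Take $\mu(z)=1/2+z$, $K_0=\min\{K,d\}$ and $k=\lfloor\min\{d/K_0,\ B^2/\Delta_1^2\}\rfloor\ge1$. Use $k$ contexts, whose $kK_0$ arms are distinct basis vectors. Let $\theta^*$ equal $\Delta_1/15$ on one hidden coordinate per context and $0$ elsewhere. Then $\|\theta^*\|\le B$.

If $K_0=d$, then $kK_0\ge T\Delta_1^2$. Otherwise $kK_0\ge\frac12\min\{d,KB^2/\Delta_1^2\}\ge T\Delta_1^2/2$. In both cases Lemma 5 applies and gives regret at least $T\Delta_1/60$.

This proves the theorem if $\Delta_2\le\Lambda\Delta_1$. Assume from now on that $\Delta_2>\Lambda\Delta_1$. The first two entries in the definition of $\Delta_1$ are at least $\Delta_2$, so $\Delta_1=\sqrt{d/T}$ and
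$$\bar\Delta:=\Delta_2/\Lambda>\sqrt{d/T}. \tag{4}$$

**Step 2: Parameters.** Reset $K_0=\min\{K,d^2\}$ and $k=\lceil T\Delta_2^2/K_0\rceil$. We have $T\Delta_2^2\le\Gamma_0^2d\le d^2$. Hence either $k=1$, or $K_0=K$ and $k\le2T\Delta_2^2/K$. In both cases the definition of $\Delta_2$ yields
$$kK_0\ge T\Delta_2^2,\qquad k\Delta_2^2\le2\min\{B^2,\ \Gamma_0^2d/T\}. \tag{5}$$

Put $d_0=\min\{d,B\sqrt T\}$, $h_0=\sqrt{d_0/T}$ and $A_0=\min\{h_0,Mh_0^2\}$. Then $\Gamma_0\le Mh_0^2\sqrt T$. Also $\Gamma_0^2\le d$ and $\min\{B^2,d^2/T\}\le dh_0^2$. So (5), followed by (4), gives
$$k\Delta_2^2\le2dA_0^2,\qquad k\le2d_0/\Lambda^2. \tag{6}$$

Define
$$m=\lceil e^\zeta\rceil,\qquad n=\lceil\log_4(16d)\rceil,\qquad h=\frac{h_0}{8mn},\qquad r=\sqrt{8m\log d}.$$
For large $C_1$ we have $\Lambda^2\ge4m$, and hence $km\le d_0/2$. There is therefore a multiple $N$ of $k$ with
$$d_0/(4m)\le N\le d_0/(2m).$$
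Let $q$ be the largest integer with $km^q\le d/2$. Then $1\le q\le(\log d)/\zeta$ and $m^q>d/(2km)$.

Choose $c_1,\dots,c_{K_0}\in\{\pm1\}^m$ with $|c_a'c_b|\le r$ for all $a\ne b$. Such vectors exist. For independent random signs, each of fewer than $d^4/2$ pairs fails with probability at most $2d^{-4}$, by Hoeffding's inequality.

**Step 3: The link.** Multiply $(4z)^q$ by a fixed smooth cutoff that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-3/8,3/8]$. Extend the product from $[-1/2,1/2]$ with period one. The resulting smooth function $\phi$ satisfies
$$\phi(z)=(4z)^q\ \text{ for }|z|\le\tfrac14,\qquad |\phi|,|\dot\phi|,|\ddot\phi|\le C_0^q,$$
where $C_0$ is universal.

Let $A=\bar\Delta(r/m)^q$. By (6) and the lower bound on $m^q$,
$$AC_0^q\le\frac{2\sqrt m\,\big(C_0\sqrt{8\log d}\big)^q}{\Lambda}\,A_0 .$$
The logarithms of $m$, $n$ and $(C_0\sqrt{8\log d})^q$ are all at most $C\zeta$, with $C$ independent of $C_1$. For large $C_1$, therefore,
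$$AC_0^q\le\frac{A_0}{8(8mn)^2}\le\min\{h/2,\ Mh^2/8\}. \tag{7}$$

Define $\mu$ through its inverse:
$$\mu^{-1}(\tfrac12+y)=f(y):=y+A\,\phi(y/h).$$
By (7), $\dot f\in[1/2,3/2]$ and $|\ddot f|\le M/8$. Thus $\dot\mu\in[2/3,2]$ and $|\ddot\mu|=|\ddot f|/\dot f^3\le M$.

**Step 4: Exact cancellation.** The context is uniform on $[N]$, which is divided into $k$ equal groups. We work in dimension $km^q+Nm\le d$ and pad with zeros. The features are the unit vectors
$$x_{j,a}=\frac1{\sqrt2}\Big(\mathbf e_{g(j)}\otimes\frac{c_a^{\otimes q}}{m^{q/2}},\ \ \mathbf e_j\otimes\frac{c_a}{\sqrt m}\Big).$$
Given $b_1,\dots,b_k\in[K_0]$ and $u_1,\dots,u_N\in[-n/2,n/2]^m$, set
$$\theta^*=\sqrt2\Big(\bar\Delta\sum_g\mathbf e_g\otimes\frac{c_{b_g}^{\otimes q}}{m^{q/2}},\ \ h\sqrt m\sum_j\mathbf e_j\otimes u_j\Big).$$
By (5) and $Nh_0^2\le d_0^2/T\le B^2$, we have $\|\theta^*\|^2\le2k\bar\Delta^2+Nh_0^2/128\le B^2$.

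Fix a context $j$ and an arm $a$, and write $b=b_{g(j)}$ and $y=hc_a'u_j$. Then
$$x_{j,a}'\theta^*=y+A\,(c_a'c_b/r)^q,\qquad |y|\le h_0/16\le\bar\Delta/16 .$$
Suppose now that
$$u_j\in\frac{c_{b_{g(j)}}}{4r}+\mathbb Z^m\quad\text{for every }j. \tag{8}$$
Then $y/h\in c_a'c_b/(4r)+\mathbb Z$.

- If $a\ne b$, then $|c_a'c_b/(4r)|\le1/4$. So $\phi(y/h)=(c_a'c_b/r)^q$ and $x_{j,a}'\theta^*=f(y)$.
- If $a=b$, then $x_{j,a}'\theta^*=y+\bar\Delta=f(y+\Delta)$, where $\Delta$ is the unique solution of $\Delta+A\phi\big(m/(4r)+\Delta/h\big)=\bar\Delta$.

The number $\Delta$ does not depend on $j$, $b$ or $u$. By (7) and (4), $|\Delta-\bar\Delta|\le h/2\le\bar\Delta/2$. Under (8), the mean rewards are therefore exactly
$$\tfrac12+h\,c_a'u_j+\Delta\,\mathbf 1\{a=b_{g(j)}\}. \tag{9}$$
Each miss of the hidden arm costs at least $\Delta-\bar\Delta/8\ge\bar\Delta/4$. Moreover, $\Delta\le\Delta_2/10\le\frac1{10}\min\{1,\sqrt{kK_0/T}\}$ by (5).

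**Step 5: Priors with equal moments.** Let $\omega$ be the density of a sum of $n$ independent uniform variables on $[-1/2,1/2]$. It is continuous and supported on $[-n/2,n/2]$. We use a classical property of this B-spline (Schoenberg, 1946): for every $z\in\mathbb R$ and integer $0\le i<n$,
$$\sum_{l\in\mathbb Z}(z+l)^i\,\omega(z+l)=\int u^i\omega(u)\,du .$$
To verify it, note that the left side is continuous and $1$-periodic in $z$. Its Fourier coefficient at an integer $\xi$ is a constant multiple of the $i$th derivative of $(\sin(\pi\xi)/\pi\xi)^n$. That derivative vanishes for $\xi\ne0$, so the function equals its mean.

Hence the masses $\omega(z+l)$ define a probability law on $z+\mathbb Z$ whose moments of order below $n$ agree with those of $\omega$.

Draw $b_1,\dots,b_k$ independently and uniformly. Given them, draw the $Nm$ coordinates of $u$ independently, in one of two ways.

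- The *lattice prior* uses the discrete laws just defined, with the shifts required by (8).
- The *continuous prior* uses the density $\omega$.

In both cases the rewards are Bernoulli with means (9). The lattice prior is supported on genuine instances of our GLM. The continuous prior is only a comparison experiment. Under it $u$ is independent of the hidden arms, so Lemma 5, applied given $u$, yields at least $T/4$ expected misses.

**Step 6: The two experiments are close.** Fix the hidden arms and all coordinates of $u$ except one, which we call $z$. The probability $\mathbb P_z(\mathcal H)$ of a complete history $\mathcal H$ under (9) is a polynomial in $z$. Indeed, it is a product of context probabilities, action probabilities that do not involve $z$, and Bernoulli factors affine in $z$.

Let $z$ be complex with $|z|\le2n$. Each mean $p$ in (9) then has real part in $[1/4,3/4]$, and $|\operatorname{Im}p|\le2nh=h_0/(4m)$. Consequently,
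$$|p|+|1-p|\le1+4(\operatorname{Im}p)^2\le1+\frac{h_0^2}{4m^2}.$$
The left side equals $1$ in every context except the one containing $z$, which has probability $1/N$. Summing over histories from the last round backward gives
$$\sum_{\mathcal H}|\mathbb P_z(\mathcal H)|\le\Big(1+\frac{h_0^2}{4m^2N}\Big)^T\le\exp\Big(\frac{d_0}{4m^2N}\Big)\le e .$$

Write $\mathbb P_z(\mathcal H)=\sum_i\lambda_i(\mathcal H)z^i$. Cauchy's formula on the circle $|z|=2n$ gives $\sum_{\mathcal H}|\lambda_i(\mathcal H)|\le e(2n)^{-i}$. The two priors for $z$ are supported on $[-n/2,n/2]$ and have equal moments below order $n$. Exchanging them therefore changes the law of the history, in total variation, by at most
$$\frac12\sum_{i\ge n}e\,(2n)^{-i}\cdot2(n/2)^i\le4\cdot4^{-n}.$$

Exchange the $Nm\le d/2$ coordinates one at a time. The joint laws of the hidden arms and the history in the two experiments then differ by at most $2d\,4^{-n}\le1/8$.

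Under the lattice prior there are thus at least $T/8$ expected misses. The average regret is at least $T\bar\Delta/32=T\Delta_2/(32\Lambda)$, and some $\theta^*$ in the support attains at least the average. Since $\Phi\le2T\Delta_2$ in the present case, the theorem follows. ∎

## C. Technical Lemmas and Proofs

### C.1 Proof of Lemma 1

We follow the potential $\|b\|_H^2$. An ideal repair along $x$ changes it by
$$-2\tau|x'b|+\tau^2\|x\|_{H^{-1}}^2<-\tau^2 .$$
The potential is nonnegative, so each round has finitely many repairs. It now suffices to show that its initial value, plus its total change in fit steps, is at most $v^2$.

*Kind E.* The initial value is $\|\theta^*\|^2\le B^2$, and fit steps change nothing.

For the other two kinds we divide by $\eta^2$ and consider $\|b\|_V^2$, whose initial value is at most $1$.

*Kind N.* The slab contains $\theta^*$, so the projection does not increase the potential. Put $u=X'(\bar\theta-\theta^*)$ and $g=Y-\mu(X'\bar\theta)$. Then $|g|\le1$, and Assumption 1 gives $gu\le\epsilon u-u^2$. Hence
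$$\|b_+\|_{V_+}^2-\|b\|_V^2\le u^2+2gu+g^2\|X\|_{V_+^{-1}}^2\le2\epsilon u-u^2+\|X\|_{V_+^{-1}}^2 .$$
The noise is conditionally centered and lies in an interval of length one. By Hoeffding's lemma, $\exp\sum(4\epsilon u-2u^2)$ is a supermartingale. So $\sum(2\epsilon u-u^2)\le\ell/2$ with probability at least $1-e^{-\ell}$. With (2), the total is at most $1+\ell/2+D\le Q$.

*Kind L.* By (1) and the definition of $G$, we have $V_+b_+=Vb+Xr$. Therefore
$$\|b_+\|_{V_+}^2=\sup_{\vartheta}\big\{2\vartheta'Vb-\vartheta'V\vartheta+2rX'\vartheta-(X'\vartheta)^2\big\}\le\|b\|_V^2+r^2 .\qquad∎$$

### C.2 Proof of Lemma 2

The weights stay positive, and by (3) their sum stays equal to one. So $W_i\le1$ at all times.

If $\mu_{t,a}\in I_{t,a}^\circ$, let $q^\circ_{t,a}$ be the point of $I_{t,a}^\circ$ nearest to $\hat y_{t,a}$, minus $\hat y_{t,a}$. Otherwise let $q^\circ_{t,a}=0$. This number is determined before the feedback, and it satisfies
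$$|q^\circ_{t,a}|\le1,\qquad q^\circ_{t,a}(\mu_{t,a}-\hat y_{t,a})\ge(q^\circ_{t,a})^2 .$$

Let $U_t=\frac14q^\circ_{t,a}(Y-\hat y_{t,a})$ if round $t$ gives feedback $Y$ on arm $a$, and $U_t=0$ if it gives none. For $|u|\le1/4$ we have $(1+u)^{-1}\le1-u+\frac43u^2$. Conditionally on everything known when the forecasts are made,
$$\mathbb E\,(1+U_t)^{-1}\le1-\Big(\frac14-\frac1{12}\Big)\sum_a\pi_{t,a}(q^\circ_{t,a})^2\le\exp\Big(-\frac16\sum_a\pi_{t,a}(q^\circ_{t,a})^2\Big).$$
Thus $\exp\big(\frac16\sum_{t,a}\pi_{t,a}(q^\circ_{t,a})^2\big)\big/\prod_t(1+U_t)$ has expectation at most one. It exceeds $e^\ell$ with probability at most $e^{-\ell}$.

On any outcome satisfying the two hypotheses of the lemma, $\prod_t(1+U_t)=W_i/W_i^0\le1/W_i^0$. This last step is pathwise, so the index $i$ may be random. Taking logarithms completes the proof. ∎

### C.3 Proof of Lemma 3

Fix a stage $s$. We first show that, with high probability, the ideal tracker of $\mathsf F_s$ belongs to its pool and announces intervals containing the true means.

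*Number of repairs.* For kind N, $P=\sqrt Q$ and Lemma 1 applies with $v=\eta_sP$.

For kind L, the guesses in the fit samples of stage $s$ come from $\mathsf P_{s-1}$, which receives feedback on each query with probability $1/2$. On the event of Theorem 1,
$$\sum_{\rm fit}(p-X'\theta^*)^4\le10^4\ell^2v_{s-1}^2 .$$
For $s=1$, this combines the bound $10^4\ell^2B^2$ with the fact that there are at most $8D$ fit samples, each with error at most one. Since $v_{s-1}\le2^{S-s+1}v_S$, equation (1) gives
$$\Big(\sum_{\rm fit}r^2\Big)^{1/2}\le50M\ell\,v_{s-1}\le2^{S-s}P .$$

For either kind, Lemma 1 thus applies with $v\le\eta_s(1+2^{S-s}P)\le\tau_s\sqrt{k+1}$. The ideal tracker makes fewer than $k+1$ repairs, so it belongs to the pool.

*Coverage.* After its repairs, the ideal tracker has $|x_{t,a}'b|\le\tau_s$ on all queried arms. For kind N this already gives coverage. For kind L we also need $|x_{t,a}'G|\le\eta_s\sqrt\ell$, which follows from Auer's independence argument in the following form.

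Draw all the algorithm's randomness in advance, together with $S+1$ independent copies of the reward table $(y_{t,a})$. Read the fit rewards of stage $j$ from copy $j$, and all other rewards from copy $0$. The copy is selected before the reward is read, so the law of the interaction is unchanged.

Consider the state consisting of $V_s$ and all matrices and predictors with index below $s$. This state and the coins determine whether a round reaches stage $s$, the set $A_s$, whether step (a) is triggered, and the guess $p$. The state is updated using only copies $0,\dots,s-1$. Indeed, the update of $V_s$ uses no reward, and a round that continues past step (a) of stage $s$ makes no further change to this state.

By induction on $t$, the fit rounds, fit vectors, guesses and queries of $\mathsf F_s$ are functions of the algorithm's randomness and copies $0,\dots,s-1$. Condition on these. For a queried vector $x$, the quantity $x'G$ is now a sum of independent centered noises, each with range of length one. Its coefficients are fixed and satisfy
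$$\sum\Big(\frac{x'V_s^{-1}X}{\dot\mu(p)}\Big)^2\le\|x\|_{V_s^{-1}}^2\le\eta_s^2 .$$
Hoeffding's inequality and a union bound give coverage at all queries, except with probability $2KTe^{-2\ell}$.

*Excess errors.* Let $d_{t,a}=\operatorname{dist}(\hat y^{(s)}_{t,a},I^\circ_{t,a})$. The interval $I^\circ_{t,a}$ contains $\mu_{t,a}$ and has length at most $2\rho w_s=\gamma_s/2$. Hence
$$E_{t,s}\le\max_a\,(d_{t,a}-\gamma_s/2)_+\le\frac1{2\gamma_s}\sum_ad_{t,a}^2 .$$

If $k=0$, the pool has one member, and (3) forces $d_{t,a}=0$. If $\beta_s=1$, no round passes stage $s$. In the remaining case, Lemma 2 with $\pi_{t,a}\ge\beta_s/K$ and $\log(1/W_i^0)\le k\ell$ gives
$$\sum_tE_{t,s}\le\frac{1}{2\gamma_s}\cdot\frac{6K(k+1)\ell}{\beta_s}\le\frac{6Kk\ell}{\beta_s\gamma_s}=6\sqrt{KTk\ell}.$$

Over all stages, the failure probability is at most
$$S(2J+3)e^{-\ell}+2KTSe^{-2\ell}\le4KT^2e^{-\ell}\le\delta/2,$$
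where we used $S\le J\le T$. ∎

### C.4 Proof of Lemma 4

For $s=1$ the claim holds because $c_1=1$. Let $m_j=\max_{a\in A_j}\mu_{t,a}$, and suppose the round passes stage $j$. All forecasts at that stage are within $\gamma_j+E_{t,j}$ of the true means. Every $a\in A_{j+1}$ therefore satisfies
$$\mu_{t,a}\ge m_j-4\gamma_j-2E_{t,j}. \tag{10}$$

If a best arm of $A_j$ survives, then $m_{j+1}=m_j$. If none does, the largest forecast exceeds that of a best arm by more than $2\gamma_j$. The arm attaining it survives and has mean at least $m_j-2E_{t,j}$. In both cases,
$$m_{j+1}\ge m_j-2E_{t,j}. \tag{11}$$

Apply (11) for $j<s-1$ and (10) for $j=s-1$. The played arm lies in $A_s$, so its regret is at most $4\gamma_{s-1}+2\sum_{j<s}E_{t,j}$. Its regret is also at most one. ∎

### C.5 Proof of Lemma 5

Fix a group $g$, and condition on the context sequence and on the hidden arms of the other groups. Let $T_g$ be the number of rounds in group $g$, and let $N_a$ count the plays of arm $a$ in those rounds. Write $\mathbb E_a$ for expectation when $b_g=a$, and $\mathbb E_0$ for expectation when the bonus $\Delta$ is removed from group $g$.

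All means lie in $[1/4,3/4]$, so the Kullback–Leibler divergence between the Bernoulli laws with means $\beta_{j,a}$ and $\beta_{j,a}+\Delta$ is at most $6\Delta^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_aN_a\le\mathbb E_0N_a+T_g\sqrt{3\Delta^2\,\mathbb E_0N_a}.$$
Average over $a$, using Jensen's inequality and $\sum_aN_a=T_g$. The expected number of hits in group $g$ is then at most $T_g/K_0+\Delta\sqrt{3/K_0}\;T_g^{3/2}$.

The count $T_g$ is binomial with mean $T/k$. By Cauchy–Schwarz,
$$\mathbb E\,T_g^{3/2}\le\big(\mathbb ET_g\cdot\mathbb ET_g^2\big)^{1/2}\le\frac Tk\sqrt{1+\frac Tk}.$$
Summing over groups, the expected number of hits is at most
$$\frac T2+T\sqrt{3\Delta^2\Big(\frac1{K_0}+\frac T{kK_0}\Big)}\le\frac T2+T\sqrt{0.045}\le\frac{3T}4 .\qquad∎$$
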